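# Mutation Size versus Runtime in Geometric Semantic Genetic Programming on Boolean Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mutation of Geometric Semantic Genetic Programming (GSGP) embeds the parent program in a random tree. We determine how the size of this tree limits the time needed to fit an arbitrary Boolean training set on $n$ variables. We consider the (1+1) GSGP whose initial and mutation trees are built from AND, OR and NOT, have at most $L$ variable leaves, and are drawn without reference to the training set or to fitness values. For $n\le L\le n^{2-\epsilon}$ and training sets of polynomial size, the best worst-case expected runtime over *all* such operators is $2^{\Theta(n^2/L)}$. The lower bound holds even when the target is a single clause, and it shows that polynomial time requires $L=\Omega(n^2/\log n)$. It rests on a sub-Gaussian tail bound for the sensitivity of Boolean formulas. For forcing mutations in the same size range, with arbitrary selection and adaptation but no crossover, the optimal number of evaluations on $\tau$ examples is $n^{\Theta(\log\tau)}$.

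## 1. INTRODUCTION

Geometric Semantic Genetic Programming [14] varies programs in such a way that the effect on their outputs is known in advance. In the Boolean domain, a typical mutation draws a random function, the *mask*, and overwrites the output of the parent wherever the mask is true. The fitness landscape is then unimodal. However, the mask has to be written down as a tree, and small trees can express only some of the moves on this landscape.

Moraglio, Mambrini and Manzoni [15] identified this tension. They observed that point mutation is cheap but slow, whereas bitwise mutation at a useful rate needs exponentially large masks. They asked for an operator that is both cheap and fast. Their block mutations use a single conjunction as the mask, and two of them fit a *uniformly sampled* training set of polynomial size in polynomial time with high probability. For the other two they exhibited training sets requiring superpolynomial or exponential time.

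Later work has also analysed particular operators. Lissovoi and Oliveto [12] survey the results up to 2019. Corus and Oliveto [3] study the generalisation of block mutations under the uniform distribution, and give variants that evolve conjunctions and disjunctions there. To our knowledge, no runtime lower bound was known for all operators of a given size.

We show how far the guarantee of [15] can be extended from sampled to arbitrary training sets. Our main results concern a hill-climber that starts from a small tree and uses an *oblivious* operator, one that ignores the data and the fitness values, as all the operators in [15] do. With AND/OR/NOT trees of size $L=o(n^2)$, it needs $2^{\Omega(n^2/L)}$ generations on some training set of $n+1$ examples. A matching operator exists for $n\le L\le n^{2-\epsilon}$ and polynomially many examples. Thus every oblivious operator of linear size takes exponential time, and the price of polynomial time is a nearly quadratic tree. The lower bound also shows that Theorem 6 of [15] does not hold for all training sets.

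The main tool concerns formulas alone. Khrapchenko's argument [10] bounds the *average* sensitivity of a formula of size $L$ by $O(\sqrt L)$ (see [4]). We prove that the sensitivity at a random input reaches $t$ with probability at most $2\cdot2^{-t^2/(80L)}$, which is optimal up to the constant in the exponent. Sensitivity tails were known for bounded-width CNFs [16] and bounded-depth circuits [5]. For general formulas, the closest results we know concern the Fourier weight above degree $r\sqrt L$. Tal [17] bounds it by $O(1)\cdot e^{-\Omega(r)}$. Impagliazzo and Kabanets [8], using high-probability shrinkage (see also [11]), bound it by $L\,\mathrm{polylog}(L)\exp(-r^2/L^{o(1)})$. A tight runtime bound needs a Gaussian exponent without the $L^{o(1)}$ loss. For sensitivity we obtain this by an elementary argument.

Section 2 defines the operators and proves the sensitivity bound. Section 3 proves the trade-off, and then considers shallow trees, restarts and arbitrary selection. Section 4 gives a summary and open questions.

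## 2. SEMANTIC MUTATIONS OF BOUNDED SIZE

### 2.1 Mutation Schemes

A *tree* has binary AND and OR nodes, NOT nodes, and leaves labelled by variables or constants. Its *size* is the number of leaves labelled by the input variables $X_1,\dots,X_n$. A *training set* consists of $\tau$ distinct inputs in $\{0,1\}^n$, each with a prescribed output. The *error* of a function is the number of these examples that it gets wrong. Throughout, $n\ge2$, $L\ge1$, logarithms are binary, and $x^i$ denotes $x$ with bit $i$ flipped.

DEFINITION 1. ***Oblivious mutation of size $L$:*** *A mutation scheme is a tree $C(P,X_1,\dots,X_n)$ with an additional terminal $P$. It maps the parent $\mathcal X$ to the offspring $\mathcal X'(x)=C(\mathcal X(x),x)$. An oblivious operator of size $L$ is a probability distribution on schemes of size at most $L$.*

The leaves labelled $P$ are not counted, so copies of the parent are free. The distribution may depend on $n$ and on an upper bound for $\tau$, and it need not be efficiently samplable. The *forcing* schemes are $P\vee M$ and $P\wedge\overline M$, for a mask $M$. The four block mutations of [15] use forcing schemes of size at most $n$. Bit-flip point mutation has size $2n$. Semantic crossover with a fresh random tree is also a scheme.

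DEFINITION 2. ***(1+1) GSGP of size $L$:*** *The algorithm draws an initial tree $\mathcal X_0$ of size at most $L$, independently of the training set. In generation $t$ it independently draws a scheme $C_t$ from an oblivious operator of size $L$ and applies it. The offspring replaces the parent if its error is smaller, and is discarded if its error is larger. Ties may be broken by any rule. The runtime is the number of generations until the error is zero.*

### 2.2 Sensitivity of Small Trees

The *sensitivity* $s(F,x)$ is the number of indices $i$ with $F(x^i)\ne F(x)$. A mask can separate an input from its neighbours only if it has high sensitivity there. Even a minterm does this at one input. The issue is at how many inputs a small tree can do it.

We first show that every disagreement of a small tree is witnessed in one of two small sets of variables.

LEMMA 1. *Let $F$ be a tree of size at most $L$, and let $w>0$. There are sets of indices $H(x)$ for $x\in F^{-1}(1)$ and $W(y)$ for $y\in F^{-1}(0)$, with $|H(x)|\le L/w$ and $|W(y)|\le w$, such that every such pair $x,y$ differs at some index in $H(x)\cup W(y)$.*

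PROOF. We may assume that $F$ is not constant. Eliminate constants and push negations to the leaves, which does not increase the size.

A *1-proof* is a set of leaves obtained by descending from the root, keeping both children of each AND node and one child of each OR node. A *0-proof* is defined with AND and OR exchanged. If $F(x)=1$, some 1-proof has all its literals true at $x$. If $F(y)=0$, some 0-proof has all its literals false at $y$. A 1-proof and a 0-proof share exactly one leaf, because at every internal node reached by both, exactly one child is kept by both.

Colour all leaves blue. While some 0-proof has more than $w$ blue leaves, recolour these leaves red. There are at most $L/w$ rounds, and in each round any given 1-proof gains at most one red leaf. At the end, every 1-proof has at most $L/w$ red leaves and every 0-proof has at most $w$ blue leaves.

For each $x$ fix a 1-proof true at $x$, and let $H(x)$ index the variables at its red leaves. For each $y$ fix a 0-proof false at $y$, and let $W(y)$ index the variables at its blue leaves. The common leaf of the two proofs is true at $x$ and false at $y$, and it is either red or blue. $\square$

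The counting step in the next proof is modelled on the satisfiability coding lemma of Paturi, Pudlák and Zane [16]. The sets $W(y)$ play the part of their critical clauses.

THEOREM 1. *Let $F$ be a tree of size at most $L$, and let $x$ be uniform on $\{0,1\}^n$. For all $\lambda,t>0$,*
$$E\,2^{\lambda s(F,x)}\le 2\cdot 2^{20\lambda^2L}\qquad\text{and}\qquad \Pr[s(F,x)\ge t]\le 2\cdot2^{-t^2/(80L)}.$$

PROOF. The second bound follows from the first by Markov's inequality with $\lambda=t/(40L)$. The first is trivial for $\lambda>1/4$, since $s(F,x)\le L$. So let $p=2\lambda\le1/2$, and apply Lemma 1 with $w=1/(2p)$. For a set $R$ of indices, put
$$G_R=\{x:F(x)=1,\ H(x)\cap R=\emptyset\},$$
and for $x\in G_R$ put
$$I_R(x)=\{i\in R:F(x^i)=0,\ W(x^i)\cap R\subseteq\{i\}\}.$$
We claim that
$$\sum_{x\in G_R}2^{|I_R(x)|}\le 2^n. \tag{1}$$

Let $Q$ be a subcube obtained by fixing all the bits outside $R$. Take $x,x'\in G_R\cap Q$ and $i\in I_R(x)$. By Lemma 1, $x'$ and $x^i$ differ at an index in $H(x')\cup W(x^i)$. Both points lie in $Q$, so this index belongs to $R$, and the only possibility is $i$. Hence $x'_i=x_i$.

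All points of $G_R\cap Q$ therefore agree with $x$ on $I_R(x)$, which gives $2^{|I_R(x)|}\le |Q|/|G_R\cap Q|$. Summing over $x\in G_R\cap Q$ and then over $Q$ proves (1).

Now put each index in $R$ independently with probability $p$, and fix $x$ with $F(x)=1$. As $|H(x)|\le2pL$ and $1-p\ge4^{-p}$, we have
$$\Pr[x\in G_R]\ge2^{-4p^2L}.$$
Conditional on this event, each $i\notin H(x)$ with $F(x^i)=0$ belongs to $I_R(x)$ with probability at least $p(1-pw)=p/2$. The conditional expectation of $|I_R(x)|$ is thus at least $(p/2)(s(F,x)-2pL)$. By Jensen's inequality, the expected contribution of $x$ to the sum in (1) is at least
$$2^{p\,s(F,x)/2-5p^2L}=2^{\lambda s(F,x)-20\lambda^2L}.$$
It follows that $\sum_{x:F(x)=1}2^{\lambda s(F,x)}\le2^n2^{20\lambda^2L}$. Adding the same inequality for $\overline F$ completes the proof. $\square$

EXAMPLE 1. *The parity of $m$ variables has a tree of size at most $2m^2$. To see this, take a balanced XOR tree and expand each node as $(a\wedge\overline b)\vee(\overline a\wedge b)$, which copies each leaf at most $2^{\lceil\log m\rceil}$ times. The conjunction of $k$ such parities on disjoint variables has size at most $L=2km^2$. It has sensitivity $t=km$ with probability at least $2^{-k}=2^{-2t^2/L}$. So the exponent in Theorem 1 is optimal up to a constant factor.*

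For $N$ trees $F_1,\dots,F_N$ of size at most $L$, Theorem 1 and Jensen's inequality give $\lambda E\max_j s(F_j,x)\le\log(2N)+20\lambda^2L$. Optimising $\lambda$, we obtain
$$E\max_{j}s(F_j,x)\le 9\sqrt{L\log(2N)}. \tag{2}$$

## 3. RUNTIME ANALYSIS OF BOUNDED-SIZE MUTATIONS

### 3.1 A Lower Bound for All Oblivious Operators

We use translates of the training set in Propositions 1 and 3 of [15].

DEFINITION 3. ***Star:*** *The star with centre $z\in\{0,1\}^n$ is the training set that prescribes output 0 at $z$ and output 1 at each neighbour $z^1,\dots,z^n$.*

These outputs are those of the clause $\bigvee_i(X_i\ne z_i)$, so the star has a solution of size $n$. The difficulty is that the search tends to output 1 at the centre, and then cannot repair the centre without spoiling its neighbours. Table 1 illustrates this.

**Table 1: The star with centre 000 and outputs $Y$. The parent $P=\mathrm{True}$ has error 1. With the mask $M=\overline{X_1}$, the offspring $O=P\wedge\overline M$ repairs the centre, but has error 2 and is rejected.**

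| $X_1$ | $X_2$ | $X_3$ | $Y$ | $P$ | $M$ | $O$ |
|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 1 | 1 | 0 |
| 1 | 0 | 0 | 1 | 1 | 0 | 1 |
| 0 | 1 | 0 | 1 | 1 | 1 | 0 |
| 0 | 0 | 1 | 1 | 1 | 1 | 0 |

We show that a small operator can neither avoid this trap nor leave it. Fix an initial tree $\mathcal X_0$ and schemes $C_1,\dots,C_T$. Define $2T+1$ trees by
$$A_0=\mathcal X_0,\qquad A_t=C_t(0,\cdot),\qquad B_t=C_t(1,\cdot)\qquad(1\le t\le T).$$
We use three quantities determined by these trees.

- $\sigma(z)$ is the largest sensitivity of any of them at $z$.
- $\theta(x)$ is the least $t$ with $A_t(x)=1$, or $\infty$ if there is none.
- $D(z)$ is the number of *early* neighbours of $z$, meaning those with $\theta(z^i)<\theta(z)$.

Whatever selection does, every individual created before generation $\theta(x)$ outputs 0 at $x$.

LEMMA 2. *(i) If $2D(z)+3\sigma(z)<n-1$, the star with centre $z$ is not fitted within $T$ generations. (ii) For uniform $z$, we have $E\,D(z)\le E\,\sigma(z)$.*

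PROOF. (i) Write $D=D(z)$ and $\sigma=\sigma(z)$. Before generation $\theta(z)$, every neighbour that is not early has output 0, so the error is at least $n-D>0$. This settles the case $\theta(z)=\infty$.

Otherwise let $t=\theta(z)$, and consider the individual created in generation $t$ (the initial tree if $t=0$). It agrees with $A_t$ at $z$ and at all neighbours that are not early. It therefore outputs 1 at $z$ and has error at most $D+\sigma+1$. This is less than $n-D$, so it becomes the current solution.

We show by induction that from then on the current solution outputs 1 at $z$ and has error at most $D+\sigma+1$. Such a solution outputs 1 on at least $n-D-\sigma$ neighbours. Suppose that its offspring in generation $u$ outputs 0 at $z$. Then $B_u(z)=0$, so $B_u$ is 0 on all but $\sigma$ of these neighbours. The offspring has error at least
$$n-D-2\sigma>D+\sigma+1$$
and is rejected. Hence the centre stays wrong.

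(ii) Suppose that $y$ is an early neighbour of $z$. Then $A_{\theta(y)}$ is 1 at $y$ and 0 at $z$. A given $y$ is therefore an early neighbour of at most $\sigma(y)$ points, and $\sum_zD(z)\le\sum_y\sigma(y)$. $\square$

The charging argument in (ii) resembles the one Kane [9] uses for intersections of halfspaces.

THEOREM 2. *Consider any (1+1) GSGP of size $L$ on a star with a uniformly random centre. The probability that it finds the optimum within $T$ generations is at most*
$$\frac{45\sqrt{L\log(4T+2)}}{n-1}.$$
*In particular, if $L=o(n^2)$, its expected runtime on some star is $2^{\Omega(n^2/L)}$. The same holds for any joint distribution of $\mathcal X_0,C_1,C_2,\dots$, all of size at most $L$, that is independent of the training set.*

PROOF. Condition on $\mathcal X_0,C_1,\dots,C_T$. The centre is still uniform. By Lemma 2 and Markov's inequality, the success probability is at most
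$$\frac{E[2D(z)+3\sigma(z)]}{n-1}\le\frac{5E\,\sigma(z)}{n-1}. \tag{3}$$
Now apply (2) with $N=2T+1$. If $\log(4T+2)\le(n-1)^2/(8100L)$, the bound is at most $1/2$, so some star has expected runtime at least $T/2$. $\square$

The last sentence of the theorem covers time-dependent schedules. It also covers operators that fix a random choice of variables at initialisation, such as FBM and FABM in [15].

Theorem 6 of [15] asserts that Multiple Size Block Mutation finds any DNF with polynomially many terms of constant width in expected polynomial time, and it is said there to hold for every training set. A clause is such a DNF. With the initialisations used in [15] (True or a random minterm), Theorem 2 with $L=n$ gives expected time $2^{\Omega(n)}$ on some star. The argument in [15] does not account for accepted conjunctions that are not part of the target. By Theorem 2, no other oblivious operator of size $o(n^2/\log n)$ can restore the claim.

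### 3.2 Sparse Parity Mutation

Can any operator attain the lower bound on every training set? Example 1 suggests using a conjunction of short parities as the mask. Isolating a point by random parities is due to Valiant and Vazirani [18]. Calabro et al. [1] use sparse parities to trade clause width against the probability of isolation. We apply the same idea to tree size.

DEFINITION 4. ***Sparse Parity Mutation (SPM):*** *Let $2\le g\le n$ and $r\ge1$ be integers. In each of $r$ independent rounds, assign every variable independently and uniformly to one of $g$ groups. Let $m_1,\dots,m_{rg}$ be the group sizes. If $\sum_j2m_j^2>16rn^2/g$, leave the parent unchanged. Otherwise draw a uniform bit for each group, and let $M$ be true exactly when the parity of every group equals its bit. Apply $P\vee M$ or $P\wedge\overline M$, each with probability $1/2$.*

By Example 1, SPM is an oblivious operator of size $16rn^2/g$.

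PROPOSITION 1. *If $g^r\ge4\tau$, the (1+1) GSGP with SPM fits any training set of $\tau$ examples in expected time at most $2^{rg+2}(1+\ln\tau)$.*

PROOF. We have $E\sum_j2m_j^2=2r(n+n(n-1)/g)\le4rn^2/g$. So the size limit is exceeded with probability at most $1/4$.

Fix a training input $x$. Let $x'$ be another, and choose $i$ with $x_i\ne x_i'$. In one round, condition on the groups of all variables except $X_i$. At most one choice of group for $X_i$ makes $x$ and $x'$ agree in all $g$ parities. Hence the probability that some other training input agrees with $x$ in all $rg$ parities is at most $\tau g^{-r}\le1/4$.

With probability at least $1/2$ neither event occurs. Independently, the random bits match the parities of $x$ with probability $2^{-rg}$, and the forced value is the prescribed output at $x$ with probability $1/2$. So any given wrong example is corrected, with no other training output changed, with probability at least $2^{-rg-2}$.

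These events are disjoint for different examples. An error of $k$ therefore decreases with probability at least $k2^{-rg-2}$. Summing the waiting times over $k\le\tau$ gives the claim. $\square$

We can now state the trade-off.

THEOREM 3. *Fix $c>1$ and $0<\epsilon<1$. Let $n\le L\le n^{2-\epsilon}$ and $n+1\le\tau\le n^c$. Over all (1+1) GSGP algorithms of size $L$, the best worst-case expected runtime on training sets of at most $\tau$ examples is*
$$2^{\Theta(n^2/L)}.$$
*The constant in the lower bound is absolute. The constant in the upper bound depends only on $c$ and $\epsilon$.*

PROOF. The lower bound is Theorem 2. For the upper bound, start from True, and put $r=\lceil(c+1)/\epsilon\rceil$ and $g=\lceil16rn^2/L\rceil$. Then $g\ge n^\epsilon$, so $g^r\ge4\tau$ for $n\ge4$.

If $g\le n$, SPM has size at most $L$, and Proposition 1 gives time $2^{O(n^2/L)}$.

If $g>n$, then $n=O(n^2/L)$. In this case force a random value on a uniformly random complete minterm, which has size $n\le L$. Each wrong example is corrected with probability $2^{-n-1}$, so the expected time is at most $2^{n+1}(1+\ln\tau)=2^{O(n^2/L)}$. $\square$

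For instance, the best operator of size $n^{3/2}$ takes time $2^{\Theta(\sqrt n)}$. At the other end of the range, SPM with $g=2$ and $r=\lceil\log(4\tau)\rceil$ has size $O(n^2\log\tau)$ and runtime polynomial in $\tau$. Together with Theorem 2, this places the least size that gives polynomial time on all training sets of at most $n^c$ examples between $\Omega(n^2/\log n)$ and $O(n^2\log n)$.

### 3.3 Stronger Algorithms

We consider three natural attempts to get around Theorem 2: using large but shallow trees, restarting the search, and giving up both elitism and obliviousness.

#### 3.3.1 Shallow Schemes

A disjunction of many minterms, as in the bitwise mutation of [15], can be much larger than $n^2$. Theorem 2 then says nothing, but Lemma 2 still applies.

A *$p$-random restriction* leaves each variable free independently with probability $p$, and otherwise fixes it to a uniform bit. Harsha, Molli and Shankar [6, Theorem 1.1] prove the following for formulas of size $L\ge2$ and constant depth $\Delta\geq 2$, with AND and OR nodes of unbounded fan-in and literals at the leaves. After a $p$-random restriction, the decision tree depth is at least $k$ with probability at most $(p\kappa)^k$, where $1\le\kappa=O((\log L)^{\Delta-1})$.

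PROPOSITION 2. *Suppose that the initial tree and all schemes of a (1+1) GSGP have polynomial size and, with unbounded fan-in, constant depth $\Delta\ge2$. Then the expected runtime on some star is $2^{\Omega(n/(\log n)^{\Delta-1})}$.*

PROOF. Let $F$ be one of the trees $A_t,B_t$, and let $p=1/(4\kappa)$. Generate a $p$-random restriction by drawing a uniform $x$ and fixing the non-free variables as in $x$. The number of free variables that are sensitive at $x$ is at most the decision tree depth of the restricted function. Hence
$$E(1+p)^{s(F,x)}\le\sum_{k\ge0}2^k4^{-k}=2.$$
Arguing as for (2), and using $\log(1+p)\ge p$, we get $E\,\sigma(z)\le4\kappa\log(4T+2)$. By (3), the success probability is at most $1/2$ as long as $\log(4T+2)\le(n-1)/(40\kappa)$. $\square$

#### 3.3.2 Restarts

Theorem 2 leaves room for an inverse polynomial success probability, which restarts could amplify. For an operator that stays the same in every generation, this does not happen.

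THEOREM 4. *There is an absolute constant $\delta>0$ with the following property. Take any (1+1) GSGP of size $L$, as in Definition 2, and any integer $T\ge2$ with $\log T\le\delta(n^2/L)^{1/3}$. On some star, every strategy that divides $T$ evaluations among independent runs of this algorithm succeeds with probability at most $2/T$.*

PROOF. Put $\mu=9\sqrt{L\log(4T+2)}$ and $j=\lfloor(n-1)/(26\mu)\rfloor$. For small enough $\delta$ we have $j\ge2\log T$.

Let $D'(z)$ be the value of $D(z)$ when $\mathcal X_0$ is replaced by False. Then $D\le D'+\sigma$. Indeed, if $\mathcal X_0(z)=1$ then $D=0$, and otherwise $\mathcal X_0$ is 1 on at most $\sigma$ neighbours.

On average over $z$ and the run, $E\,D'\le\mu$ by Lemma 2(ii) and (2). Also $\Pr[\sigma>2\mu]\le(4T+2)^{-3}$ by Theorem 1 and a union bound. By Markov's inequality we can therefore fix a centre $z$ for which
$$E\,D'(z)\le3\mu\qquad\text{and}\qquad\Pr[\sigma(z)>2\mu]\le T^{-2}.$$

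Read $A_1,\dots,A_T$ in order, stopping just before the first tree that is 1 at $z$. Divide the trees read into consecutive phases. A phase is *complete* as soon as its trees together take the value 1 on at least $6\mu$ distinct neighbours of $z$.

The first phase is completed exactly when $D'\ge6\mu$, which has probability at most $1/2$. The schemes are independent and identically distributed, and later phases have fewer trees available. So, given the earlier phases, each phase is completed with probability at most $1/2$. Thus $j$ phases are completed with probability at most $2^{-j}\le T^{-2}$.

Suppose that fewer than $j$ phases are completed and that $\sigma\le2\mu$. Each tree read is 0 at $z$, so it is 1 on at most $2\mu$ neighbours. Each phase, complete or not, therefore covers fewer than $8\mu$ neighbours, and $D'<8j\mu$. It follows that
$$2D+3\sigma\le2D'+5\sigma<26j\mu\le n-1,$$
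and the run fails by Lemma 2(i). A run thus succeeds within $T$ generations with probability at most $2T^{-2}$, and there are at most $T$ runs. $\square$

#### 3.3.3 Arbitrary Selection and Adaptation

An algorithm that adapts its masks to the observed errors can locate the centre of a star. We now allow this, together with any population structure and any selection rule, but we restrict the schemes to forcing.

DEFINITION 5. ***Forcing algorithm of size $L$:*** *The algorithm creates and evaluates a sequence of individuals. Each is of the form $M$, $\mathcal X\vee M$ or $\mathcal X\wedge\overline M$, where $\mathcal X$ is any earlier individual and $M$ is a tree of size at most $L$. All choices may depend on random bits and on all the errors observed so far.*

The hard training sets are now parities on hidden subcubes, as in Proposition 2 of [15]. We use three known facts, in which *degree* means degree as a real multilinear polynomial. Degree is at most decision tree depth.

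(a) There is a constant $K_0\ge1$ such that a $p$-random restriction of a tree of size at most $L$ has degree at least $d$ with probability at most $(K_0p\sqrt L)^d$ (Tal [17], summed over all degrees from $d$ upwards).

(b) A Boolean function of degree $d$ has a decision tree of depth at most $2d^3$ (Midrijanis [13]).

(c) A $p$-random restriction of a CNF of width $w$ has decision tree depth at least $d$ with probability at most $(5pw)^d$ (Håstad [7]).

THEOREM 5. *There is an absolute constant $K$ with the following property. Let $k\ge1$ be an integer, and suppose that*
$$\beta=\frac{n}{K\sqrt L\,(k\log n)^4}>1.$$
*For every forcing algorithm of size $L$ there is a training set of $2^k$ examples on which, with probability at least $1/2$, none of the first $\lfloor\beta^k/4\rfloor$ individuals is optimal.*

PROOF. Let $Q$ be a uniformly random subcube of dimension $k$, with set of free variables $S$. Label its points by the parity of all $n$ bits. By averaging, it suffices to consider deterministic algorithms on this random training set.

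For a function $f$ with values in $\{0,1\}$, let $a_Q(f)$ be the Fourier coefficient of $f|_Q$ at $S$. It is an integer multiple of $2^{-k}$, and the error of $f$ is $2^{k-1}\pm2^ka_Q(f)$.

Put $T=\lfloor\beta^k/4\rfloor\le n^k/4$. Let $f_1,\dots,f_T$ be the individuals created when every observed error is $2^{k-1}$. They do not depend on $Q$. The algorithm can succeed within $T$ evaluations only if $a_Q(f_t)\ne0$ for some $t$. So it is enough to show, for each $f=f_t$, that
$$\Pr[a_Q(f)\ne0]\le2\beta^{-k}. \tag{4}$$

The function $f$ arises from a tree $M_0$ by forcing with masks $M_1,\dots,M_\ell$, where $\ell<T$. Its output is decided by the last mask that is true, or by $M_0$ if there is none. Hence, over the reals,
$$f=\sum_{u\in J}M_u\prod_{v>u}(1-M_v), \tag{5}$$
where $J$ consists of 0 and the steps that force the value 1.

Let $d=\lceil2k\log n\rceil\le3k\log n$. First apply a random restriction with $p_1=1/(2K_0\sqrt L)$. By (a) and (b), except with probability $T2^{-d}$, every $M_u$ now has a decision tree of depth at most $2d^3$. Each summand of (5) is then a CNF of width at most $2d^3$.

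Next apply a random restriction with $p_2=1/(20d^3)$. By (c), except with probability $T2^{-d}$, every summand has degree less than $d$, and so does their sum. The total failure probability is at most $2T2^{-d}\le n^{-k}/2$.

Put $p=p_1p_2$ and $K=320\cdot81K_0$, so that $pn\ge8d\beta$. By Chebyshev's inequality, the number $m$ of free variables is at least $pn/2$ with probability at least $1/2$. Condition on this event. The restricted function $h$ then has degree less than $d$ except with probability $n^{-k}\le\beta^{-k}$.

Finally choose a uniform set $S$ of $k$ of the $m\ge4d$ free variables, and fix the others uniformly. By symmetry, the resulting subcube is distributed as $Q$. If $h$ has degree less than $d$, Parseval's identity gives
$$E\,a_Q(f)^2=\sum_U\hat h(U)^2\Pr[S\subseteq U]\le(d/m)^k.$$
A non-zero coefficient has square at least $4^{-k}$. So in this case $a_Q(f)\ne0$ with probability at most $(4d/m)^k\le\beta^{-k}$. This proves (4). $\square$

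Taking $k=\lfloor\log n\rfloor$ shows that forcing algorithms also need $L\ge n^2/\mathrm{polylog}(n)$ to fit all training sets of at most $n$ examples in polynomial time. For $n\le L\le n^{2-\epsilon}$ the bound has the right exponent up to a constant factor, by a halving argument familiar from sparse interpolation [2].

PROPOSITION 3. *Fix $c>1$ and $0<\epsilon<1$. For $n\le L\le n^{2-\epsilon}$ and $2\le\tau\le n^c$, the best forcing algorithm of size $L$ needs $n^{\Theta(\log\tau)}$ expected evaluations in the worst case over training sets of at most $\tau$ examples.*

PROOF. For the lower bound, apply Theorem 5 with $k=\lfloor\log\tau\rfloor$. Here $\beta\ge n^{\epsilon/2-o(1)}$.

For the upper bound, encode a training set as a function $u:\{0,1\}^n\to\{-1,0,1\}$. It is $1$ on examples with output 0, it is $-1$ on examples with output 1, and it is 0 elsewhere. Evaluate False and all conjunctions of at most $\log(2\tau)$ literals, including the empty one. The error of a conjunction $M$ minus the error of False equals $\sum_{x:M(x)=1}u(x)$.

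These sums determine $u$. If $u'$ encodes a different training set of at most $\tau$ examples, then $u-u'$ has a non-empty support of at most $2\tau$ points. Repeatedly choose a variable that is not constant on the remaining support, and fix it to its less frequent value. After at most $\log(2\tau)$ steps a single point remains, and the corresponding conjunction distinguishes $u$ from $u'$.

Once $u$ is known, at most $\tau$ forcing steps with complete minterms produce an optimum. The total is $n^{O(\log\tau)}$ evaluations. $\square$

## 4. SUMMARY AND FUTURE WORK

A unimodal landscape helps only if the operator can make the necessary moves. For the (1+1) GSGP with oblivious mutations over AND, OR and NOT, we have determined the cost of these moves. On training sets of polynomial size, trees of size $n\le L\le n^{2-\epsilon}$ give an optimal worst-case runtime of $2^{\Theta(n^2/L)}$. The guarantee of [15] for sampled training sets therefore cannot be extended to all training sets by any oblivious operator of comparable size. Nearly quadratic trees remain necessary with restarts and, for forcing mutations, with arbitrary selection and adaptation.

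Several questions remain. The least size that gives polynomial time is determined only up to a factor $O(\log^2n)$. We do not know whether the exponent $1/3$ in Theorem 4 is optimal. The bounds depend on the function set, since with XOR nodes the masks of SPM have only $rn$ leaves, and it would be interesting to find the trade-off for intermediate sets such as those containing majority. Finally, our lower bounds do not cover crossover between two evolved individuals, which can assemble large masks from small trees.
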